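\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
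\newcommand{\wto}{\rightharpoonup}

\title{A decentralised forward-backward-type algorithm with uncoordinated variable step sizes and no global Lipschitz constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents seeks a zero of $\sum_i(A_i+B_i)$ in a Hilbert space, where $A_i$ is maximally monotone and $B_i$ is monotone and single-valued. Tam, Timms and Zhang solved this problem for $L_i$-Lipschitz $B_i$, using fixed step sizes below $1/(8L_i)$ and one parameter computed across the network. We give an algorithm which converges weakly when each $B_i$ is only Lipschitz on bounded sets. Every agent runs a private linesearch, step sizes are never communicated, and no network-wide quantity is computed. Step sizes may rise and fall indefinitely, and each iteration uses one exchange with neighbours. When the constants $L_i$ exist, the step size bound is at least doubled for every coupling allowed in the earlier theorem, and it approaches $1/(2L_i)$ as the coupling weakens. This limit is sharp for our iteration, whereas the earlier one can diverge beyond $1/(6L_i)$.
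\end{abstract}

\section{Introduction}\label{sec:intro}
Fix a real Hilbert space $\Hi$ and a connected network of $N$ agents, whose joint task is to
\begin{equation}\label{eq:problem}
\text{find } x\in\Hi \text{ such that } 0\in\sum_{i=1}^N (A_i+B_i)(x).
\end{equation}
The maximally monotone operator $A_i$ and the single-valued monotone operator $B_i$ are private to agent $i$. The agent accesses $A_i$ through its resolvent, evaluates $B_i$ directly, and talks only to its neighbours. The leading example is the convex-concave min-max problem
\[
\min_{\xi}\max_{\eta}\ \sum_{i=1}^N f_i(\xi)+\Phi_i(\xi,\eta)-h_i(\eta),
\]
for which $A_i=\partial f_i\times\partial h_i$ and $B_i=(\nabla_\xi\Phi_i,-\nabla_\eta\Phi_i)$. Here $B_i$ often has no global Lipschitz constant. Robust Poisson regression and regression with quartic losses are two instances \cite[\S3]{ADTT}.

Our starting point is an algorithm of Tam, Timms and Zhang \cite{TTZ}, which builds on PG-EXTRA \cite{PGEXTRA}, NIDS \cite{NIDS} and the method of Malitsky and Tam \cite{MTminmax}. For a mixing matrix $W$, step sizes $\Lambda=\diag(\alpha_1,\dots,\alpha_N)$ and $\widetilde W=I-(\beta/2)\Lambda(I-W)$, it reads
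\begin{equation}\label{eq:TTZ}
\left\{\begin{aligned}
\bv^k&=2B(\by^k)-B(\by^{k-1}),\\
\bz^{k+1}&=\bz^k-\bx^k+\widetilde W\big(2\bx^k-\bx^{k-1}-\Lambda(\bv^k-\bv^{k-1})\big),\\
\bx^{k+1}&=J_{\Lambda A}(\bz^{k+1}),\\
\by^{k+1}&=\bx^k+\bz^{k+1}-\bz^k,
\end{aligned}\right.
\end{equation}
where $A$ and $B$ act componentwise on $\Hi^N$. Their main result \cite[Thm.~3.4]{TTZ} gives weak convergence to a solution, when one exists, provided that each $B_i$ is $L_i$-Lipschitz and
\begin{equation}\label{eq:TTZcond}
\alpha_i<\frac1{8L_i},\qquad \gamma:=\beta\,\big\|\Lambda^{1/2}\tfrac{I-W}{2}\Lambda^{1/2}\big\|<1.
\end{equation}
This theorem has three limitations. The first two are raised as future directions in \cite[\S7]{TTZ}.
\begin{enumerate}
\item \emph{Global Lipschitz constants must exist and be known.} The step sizes are fixed, so they cannot follow the local behaviour of $B_i$.
\item \emph{The step size bound is small.} It is a quarter of the bound $1/(2L)$ for the centralised forward-reflected-backward method \cite{FoRB}.
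\item \emph{One parameter is still global.} An admissible $\beta$ depends on all the step sizes, and is found, for example, from a maximum over the network.
\end{enumerate}

Subsequent work removes the first limitation at the price of more coordination. Atenas, Dao, Tam and Torregrosa-Bel\'en \cite{ADTT} treat locally Lipschitz operators in finite dimensions. Their agents share one step size, which is capped in terms of the norm of the consensus operator and is found by a linesearch using a scalar reduction over the whole network. For convex minimisation, the adaptive method of \cite{Soe} also aggregates scalars, while \cite{CKS} takes minima of the agents' step sizes, either globally or repeatedly over neighbourhoods. Variable step sizes for distributed splitting with cocoercive operators are studied in \cite{ADT} by relocating the iterates. In another direction, Nguyen-Trung, Necoara and Tran-Dinh \cite{NNT} obtain accelerated rates with heterogeneous network-independent step sizes, assuming global Lipschitz continuity or cocoercivity. We know of no forward-backward-type method for \eqref{eq:problem} in which agents backtrack independently of one another.

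Simply giving each agent its own linesearch runs into two difficulties. First, the step sizes define the metric in which the iterates approach a solution. Standard variable metric theory imposes a summability condition on the changes of this metric \cite{CV}, and unrestricted changes can cause divergence even when $A_i=B_i=0$ (Proposition~\ref{prop:nocorrection}). Second, the usual argument becomes circular. Bounded iterates are needed to keep the step sizes away from zero, but each reduction of a step size enlarges the quantity that bounds the iterates.

We overcome both with the following iteration (Algorithm~\ref{alg:main}). Agent $i$ writes its step size as $\alpha_i^k=1/(\rho_i+m_i^k)$, where the constant $\rho_i$ pays for communication and the variable \emph{weight} $m_i^k$ pays for $B_i$. With $P$ a matrix such as a weighted graph Laplacian and $\theta\geq1/2$, it computes
\begin{equation}\label{eq:iteration}
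\left\{\begin{aligned}
x_i^{k+1}&=J_{\alpha_i^kA_i}\Big(\alpha_i^k\big(\rho_ix_i^k+m_i^ky_i^k-B_i(y_i^k)-e_i^k-u_i^k-\theta(P\bx^k)_i\big)\Big),\\
e_i^{k+1}&=B_i(x_i^{k+1})-B_i(y_i^k),\\
u_i^{k+1}&=u_i^k+(P\bx^{k+1})_i.
\end{aligned}\right.
\end{equation}
Here $y_i^k=x_i^k$ unless the agent has just reduced its step size, in which case $y_i^k$ is moved towards a stored average of earlier points. Our main result, Theorem~\ref{thm:main}, deals with all three limitations. It proves weak convergence under private linesearches when the $B_i$ are Lipschitz on bounded sets, and $P$ can be built from one exchange between neighbours. For globally Lipschitz operators and fixed step sizes, it replaces \eqref{eq:TTZcond} by
\begin{equation}\label{eq:newcond}
4\alpha_iL_i+\gamma<2\qquad\forall i=1,\dots,N.
\end{equation}

Several ingredients are borrowed. The reflected term $e_i^k$ and the form of the linesearch test come from \cite{FoRB}, and their use in a primal-dual scheme follows \cite{MTminmax,ADTT}. The parameter $\theta$ and the constant $(2\theta+1)/4$ below are known from the Chambolle--Pock method \cite{LY,BUG,Upadhyaya}. Moving towards the initial point when a step size decreases is the \emph{dual stabilisation} of \cite{FHPF}, which \cite{HAM} applies to games with nonincreasing player-specific step sizes. What we add is a reserve that also lets step sizes increase, an argument that breaks the circularity above, and a proof of weak convergence for a metric that need not converge.

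Section~\ref{sec:prelim} fixes notation and proves three general lemmas. Section~\ref{sec:main} presents the algorithm and its analysis. Section~\ref{sec:examples} gives counterexamples which delimit the results, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}
Bold letters denote elements of product spaces, $\wto$ denotes weak convergence, and $t_+=\max\{t,0\}$. An $N\times N$ matrix acts on $\Hi^N$ blockwise. If $Q\succeq0$, we write $\|\bx\|_Q^2=\langle\bx,Q\bx\rangle$. Vectors $(x,\dots,x)\in\Hi^N$ are called \emph{consensual}. Their orthogonal complement is $\U=\{\bu\in\Hi^N:\sum_iu_i=0\}$.

\subsection{Graphs and coupling matrices}
The agents are the nodes of a connected undirected graph with edge set $\mathcal E$.

\begin{definition}
A symmetric matrix $P=(p_{ij})\succeq0$ is a \emph{coupling matrix} if $\ker P=\mathbb R\mathbf 1$ and $p_{ij}=0$ whenever $i\neq j$ and $(i,j)\notin\mathcal E$.
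\end{definition}

For example, $(\beta/2)(I-W)$ is a coupling matrix for every mixing matrix $W$ in the sense of \cite[Def.~2.1]{TTZ} and every $\beta>0$. Computing $P\bx$ takes one exchange between neighbours. The pseudoinverse $P^\dagger$ is positive definite on $\U$, and $P^\dagger P$ is the orthogonal projection onto $\U$.

\subsection{Operators}
We use the following standard facts from \cite[Ch.~20--25]{BC}. If $A$ is maximally monotone, then $\overline{\dom}\,A$ is convex, the resolvent $J_A=(I+A)^{-1}$ is nonexpansive with full domain, and $\gra A$ is sequentially closed in the weak$\,\times\,$strong topology. Maximal monotonicity is preserved by Cartesian products and by adding a bounded skew linear operator.

\begin{assum}\label{ass:main}
Problem \eqref{eq:problem} has a solution. For each $i$, the operator $A_i$ is maximally monotone. With $X_i=\overline{\dom}\,A_i$, the operator $B_i\colon X_i\to\Hi$ is monotone and is Lipschitz on every bounded subset of $X_i$.
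\end{assum}

In finite dimensions, the last condition is equivalent to local Lipschitz continuity on $X_i$.

\subsection{Properties of monotone operators and bounded sequences}
The first lemma is needed because $B_i$ is only defined on $X_i$.

\begin{lemma}\label{lem:maximal}
Under Assumption~\ref{ass:main}, each $A_i+B_i$ is maximally monotone.
\end{lemma}
\begin{proof}
Monotonicity is clear. Let $(x,v)$ be monotonically related to $\gra(A_i+B_i)$. Fix $(p,p')\in\gra A_i$ and put $Y=\{y\in X_i:\|y-p\|\leq\|x-p\|+1\}$. Since $p=J_{\lambda A_i}(p+\lambda p')$, the map $F(y)=J_{\lambda A_i}(x+\lambda v-\lambda B_i(y))$ satisfies
\[
\|F(y)-p\|\leq\|x-p\|+\lambda\|v-B_i(y)-p'\|.
\]
For small $\lambda>0$, it is therefore a contraction of $Y$ into itself. Its fixed point $y$ satisfies $v+(x-y)/\lambda\in(A_i+B_i)(y)$. The monotone relation forces $y=x$, so $v\in(A_i+B_i)(x)$.
\end{proof}

The other two lemmas will take the place of Opial's lemma. One selects an exposed cluster point.

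\begin{lemma}\label{lem:exposed}
Let $\{w^k\}$ be a bounded sequence in a Hilbert space, with closed linear span $\X_0$ and set of weak sequential cluster points $\Omega$. There are a norm $|\cdot|\leq\|\cdot\|$ on $\X_0$ which induces the weak topology on bounded sets, a point $\bar w\in\Omega$ and a vector $\phi$ such that
\[
\langle\phi,w-\bar w\rangle\geq|w-\bar w|^2\qquad\forall w\in\Omega.
\]
\end{lemma}
\begin{proof}
Take an orthonormal basis $b_1,b_2,\dots$ of the separable space $\X_0$ and set $|w|^2=\sum_n2^{-n}\langle w,b_n\rangle^2$. This norm induces the weak topology on bounded sets, so $\Omega$ is nonempty and $|\cdot|$-compact. Let $\bar w$ maximise $|\cdot|$ on $\Omega$ and put $\phi=-2\sum_n2^{-n}\langle\bar w,b_n\rangle b_n$. The claim follows from $|w|^2=|\bar w|^2-\langle\phi,w-\bar w\rangle+|w-\bar w|^2$.
\end{proof}

The last lemma uses Pringsheim's theorem \cite[Thm.~IV.6]{FS}: if a power series has nonnegative coefficients and radius of convergence $t_0\in(0,\infty)$, then $t_0$ is a singular point of its sum.

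\begin{lemma}\label{lem:pringsheim}
Let $K\succeq0$ be a bounded self-adjoint operator on a Hilbert space, and let $G$ be a bounded set with $G\subseteq-K(G)$. Then every continuous linear functional $\varphi$ which is nonnegative on $G$ vanishes on $G$.
\end{lemma}
\begin{proof}
Given $c_0\in G$, choose $c_n\in G$ with $c_n=-Kc_{n+1}$ for all $n\geq0$. For $t\in(0,1)$ we have $(K+tI)\sum_nt^nc_n=Kc_0$, and hence
\[
\sum_{n\geq0}\varphi(c_n)t^n=f(t):=\varphi\big((K+tI)^{-1}Kc_0\big).
\]
The function $f$ is real analytic on $(0,\infty)$, so the identity holds up to the radius of convergence of the series. By Pringsheim's theorem that radius is infinite. Thus $0\leq\varphi(c_0)\leq f(t)\leq\|\varphi\|\|Kc_0\|/t$ for all $t>0$, and $\varphi(c_0)=0$.
\end{proof}

\section{A distributed algorithm with uncoordinated variable step sizes}\label{sec:main}
The method is stated in Algorithm~\ref{alg:main}, and its first two updates can be read as follows. An agent that lowers its weight by $\nu_i^k$ deposits this weight, located at its current iterate, in a \emph{reserve}. The reserve has total weight $r_i^k$ and barycentre $q_i^k$. An agent that raises its weight by $\delta_i^k$ withdraws this amount from the reserve. New weight $\kappa_i^k$ is created only when the reserve runs out, and it is placed in a fixed bounded set $C_i$. This set need not contain a solution and may be a single point.

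\begin{algorithm}[!ht]
\caption{Uncoordinated variable step sizes for \eqref{eq:problem}.}\label{alg:main}
Choose $\theta\geq1/2$, $R=\diag(\rho_1,\dots,\rho_N)$ and a coupling matrix $P$ with $Q:=R-\frac{2\theta+1}{4}P\succ0$\;
Agent $i$ chooses a bounded closed convex set $C_i\subseteq X_i$, a point $x_i^1\in C_i$ and a weight $m_i^0>0$\;
Agent $i$ sets $M_i^0=m_i^0$, $r_i^0=0$, $q_i^0=x_i^1$ and $e_i^1=u_i^1=0$\;
\For{$k\geq1$, every agent $i$ in parallel}{
Choose $m_i^k>0$, let $a_i^k$ be the projection of $x_i^k$ onto $C_i$, and set
\[
\begin{aligned}
\alpha_i^k&=1/(\rho_i+m_i^k),& M_i^k&=\max\{M_i^{k-1},m_i^k\},& r_i^k&=M_i^k-m_i^k,\\
\delta_i^k&=(m_i^k-m_i^{k-1})_+,& \nu_i^k&=(m_i^{k-1}-m_i^k)_+,& \kappa_i^k&=M_i^k-M_i^{k-1}.
\end{aligned}
\]
Compute, with $q_i^k=x_i^k$ if the denominator vanishes,
\begin{equation}\label{eq:reserve}
q_i^k=\frac{r_i^{k-1}q_i^{k-1}+\nu_i^kx_i^k+\kappa_i^ka_i^k}{r_i^{k-1}+\nu_i^k+\kappa_i^k},\qquad
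y_i^k=x_i^k+\frac{\delta_i^k}{m_i^k}(q_i^k-x_i^k).
\end{equation}
Compute $x_i^{k+1}$, $e_i^{k+1}$ and $u_i^{k+1}$ from \eqref{eq:iteration}\;
}
\end{algorithm}

All of $x_i^k,a_i^k,q_i^k,y_i^k$ lie in the convex set $X_i$, so the iteration is well defined. Put $\ell_i^1=0$ and $\ell_i^{k+1}=\|e_i^{k+1}\|/\|x_i^{k+1}-y_i^k\|$, with $0/0=0$. For a fixed $\sigma\in(0,1)$, we ask the weights to pass the local test
\begin{equation}\label{eq:test}
2\max\{\ell_i^k,\ell_i^{k+1}\}\leq\sigma m_i^k\qquad\forall i=1,\dots,N.
\end{equation}
Algorithm~\ref{alg:ls} enforces this test. Its first line can always be carried out, because $m_i^{k-1}$ is an admissible choice.

\begin{algorithm}[!ht]
\caption{Private linesearch of agent $i$ in iteration $k$.}\label{alg:ls}
Choose any trial weight $m_i^k\in(0,m_i^{k-1}]$ with $2\ell_i^k\leq\sigma m_i^k$\;
Compute the corresponding $q_i^k$, $y_i^k$, $x_i^{k+1}$ and $e_i^{k+1}$\;
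\While{$2\ell_i^{k+1}>\sigma m_i^k$}{
Double $m_i^k$ and recompute these four vectors from the state at the start of iteration $k$\;
}
\end{algorithm}

We comment on the implementation before analysing the method.

\begin{remark}[Cost]
The linesearch involves no communication. Each agent sends only its accepted $x_i^{k+1}$, and $(P\bx^{k+1})_i$ is reused in the next iteration. A trial costs one resolvent and one evaluation of $B_i$. A second evaluation is needed only when $m_i^k>m_i^{k-1}$, since otherwise $y_i^k=x_i^k$.
\end{remark}

\begin{remark}[No network-wide quantities]\label{rem:local}
The numbers $\theta$ and $\sigma$ can be fixed once for all problems, say $\theta=1/2$ and $\sigma=0.9$. Let each agent choose any $\rho_i>0$ and send $\rho_i/\deg(i)$ to its neighbours. Let $P$ be the Laplacian with
\[
p_{ij}=-\frac1{\theta+1}\min\Big\{\frac{\rho_i}{\deg(i)},\frac{\rho_j}{\deg(j)}\Big\}\quad\forall(i,j)\in\mathcal E,\qquad p_{ii}=-\sum_{j\neq i}p_{ij}.
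\]
Then $P\preceq2\diag(p_{11},\dots,p_{NN})\preceq\frac{2}{\theta+1}R$, and so $Q\succeq R/(2\theta+2)\succ0$ on every connected graph.
\end{remark}

For the analysis, give $\X=\Hi^N\times\U$ the Hilbert norm
\[
\|(\bx,\bu)\|_\X^2=\|\bx\|_{R-P/2}^2+\|\bu\|_{P^\dagger}^2.
\]
It is equivalent to the usual norm because $R-P/2\succeq Q\succ0$. The iterates $\bw^k=(\bx^k,\bu^k)$ lie in $\X$. Define
\[
S=\{(\bx,\bu)\in\X:\bx\text{ is consensual and }-\bu\in(A+B)(\bx)\}.
\]
A point $x$ solves \eqref{eq:problem} exactly when $((x,\dots,x),\bu)\in S$ for some $\bu$, so $S\neq\varnothing$. By the definition of the resolvent,
\begin{equation}\label{eq:g}
g_i^{k+1}:=\rho_i(x_i^k-x_i^{k+1})+m_i^k(y_i^k-x_i^{k+1})+e_i^{k+1}-e_i^k-u_i^k-\theta(P\bx^k)_i\in(A_i+B_i)(x_i^{k+1}).
\end{equation}
Write $\mu_i^k=\min\{m_i^{k-1},m_i^k\}$ and $d_i(x)=\sup_{a\in C_i}\|a-x\|$. The weights satisfy
\begin{equation}\label{eq:balance}
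m_i^k=\mu_i^k+\delta_i^k,\qquad m_i^{k-1}=\mu_i^k+\nu_i^k,\qquad r_i^k+\delta_i^k=r_i^{k-1}+\nu_i^k+\kappa_i^k\leq M_i^k.
\end{equation}
Hence, whatever the choice of $m_i^k$, convexity of $\|\cdot-x\|^2$ and \eqref{eq:reserve} give
\begin{equation}\label{eq:exchange}
\mu_i^k\|x_i^k-x\|^2+(r_i^k+\delta_i^k)\|q_i^k-x\|^2\leq m_i^{k-1}\|x_i^k-x\|^2+r_i^{k-1}\|q_i^{k-1}-x\|^2+\kappa_i^kd_i(x)^2.
\end{equation}
Only newly created weight incurs a cost in this inequality. This is why the total variation of the step sizes will not matter.

For $\bw=(\bx,\bu)\in\X$ with $\bx=(x,\dots,x)$, set $D_i^0=0$ and, for $k\geq1$,
\begin{align*}
D_i^k&=\mu_i^k\|x_i^{k+1}-x_i^k\|^2+\delta_i^k\|x_i^{k+1}-q_i^k\|^2,\\
E_i^k(x)&=m_i^{k-1}\|x_i^k-x\|^2+r_i^{k-1}\|q_i^{k-1}-x\|^2-2\langle e_i^k,x_i^k-x\rangle+\tfrac12D_i^{k-1},\\
V^k(\bw)&=\|\bw^k-\bw\|_\X^2+\textstyle\sum_iE_i^k(x),\\
\Delta^k&=\|\bx^{k+1}-\bx^k\|_Q^2+\tfrac{2\theta-1}{4}\|\bx^{k+1}+\bx^k\|_P^2+\tfrac{1-\sigma^2}{2}\textstyle\sum_iD_i^k.
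\end{align*}
Since $m_i^ky_i^k=\mu_i^kx_i^k+\delta_i^kq_i^k$, convexity also gives
\begin{equation}\label{eq:yD}
m_i^k\|x_i^{k+1}-y_i^k\|^2\leq D_i^k.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $k\geq0$, suppose \eqref{eq:test} holds in iterations $1,\dots,k$, and let $\bw$ be as above. Then
\begin{equation}\label{eq:lower}
\|e_i^{k+1}\|^2\leq\tfrac14m_i^kD_i^k,\qquad 6E_i^{k+1}(x)\geq m_i^k\|x_i^{k+1}-x\|^2+r_i^k\|q_i^k-x\|^2+D_i^k.
\end{equation}
If $k\geq1$, then
\begin{equation}\label{eq:descent}
V^{k+1}(\bw)+\Delta^k+2\langle\bg^{k+1}+\bu,\bx^{k+1}-\bx\rangle\leq V^k(\bw)+\sum_i\kappa_i^kd_i(x)^2.
\end{equation}
For all $k\geq0$,
\begin{equation}\label{eq:sum}
V^{k+1}(\bw)+\sum_{j=1}^k\Big(\Delta^j+2\langle\bg^{j+1}+\bu,\bx^{j+1}-\bx\rangle\Big)\leq\|\bw^1-\bw\|_\X^2+\sum_iM_i^kd_i(x)^2.
\end{equation}
When $\bw\in S$, the inner products in \eqref{eq:descent} and \eqref{eq:sum} are nonnegative.
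\end{lemma}
\begin{proof}
We omit the index $i$ in estimates concerning one agent. The first part of \eqref{eq:lower} is trivial for $k=0$, and otherwise follows from \eqref{eq:test} and \eqref{eq:yD}. It implies
\[
2\|e^{k+1}\|\|x^{k+1}-x\|\leq\tfrac34m^k\|x^{k+1}-x\|^2+\tfrac13D^k,
\]
which gives the second part.

Let $k\geq1$. We split $\bg^{k+1}+\bu$ into three pieces according to \eqref{eq:g}. For the first, the identity $m^ky^k=\mu^kx^k+\delta^kq^k$ and \eqref{eq:exchange} yield
\begin{align*}
2m^k\langle y^k-x^{k+1},x^{k+1}-x\rangle&=\mu^k\|x^k-x\|^2+\delta^k\|q^k-x\|^2-m^k\|x^{k+1}-x\|^2-D^k\\
&\leq m^{k-1}\|x^k-x\|^2+r^{k-1}\|q^{k-1}-x\|^2\\
&\qquad-m^k\|x^{k+1}-x\|^2-r^k\|q^k-x\|^2-D^k+\kappa^kd(x)^2.
\end{align*}
For the second,
\[
2\langle e^{k+1}-e^k,x^{k+1}-x\rangle=2\langle e^{k+1},x^{k+1}-x\rangle-2\langle e^k,x^k-x\rangle-2\langle e^k,x^{k+1}-x^k\rangle.
\]
If $k\geq2$, the tests in iterations $k-1$ and $k$ give $2\ell^k\leq\sigma\mu^k$. By \eqref{eq:yD},
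\[
4\|e^k\|^2\leq\sigma^2(\mu^k)^2D^{k-1}/m^{k-1}\leq\sigma^2\mu^kD^{k-1},
\]
and this also holds for $k=1$. Therefore $2\|e^k\|\|x^{k+1}-x^k\|\leq\sigma\sqrt{D^{k-1}D^k}\leq\frac12D^{k-1}+\frac{\sigma^2}2D^k$. Adding the two pieces,
\begin{equation}\label{eq:agent}
2\langle m^k(y^k-x^{k+1})+e^{k+1}-e^k,x^{k+1}-x\rangle\leq E^k(x)-E^{k+1}(x)-\tfrac{1-\sigma^2}2D^k+\kappa^kd(x)^2.
\end{equation}

The third piece involves the network. As $\bu^k-\bu\in\U$ and $P\bx=0$, expanding squares gives
\begin{align*}
2\langle R(\bx^k-\bx^{k+1}),\bx^{k+1}-\bx\rangle&=\|\bx^k-\bx\|_R^2-\|\bx^{k+1}-\bx\|_R^2-\|\bx^{k+1}-\bx^k\|_R^2,\\
2\langle\bu-\bu^k,\bx^{k+1}-\bx\rangle&=\|\bu^k-\bu\|_{P^\dagger}^2-\|\bu^{k+1}-\bu\|_{P^\dagger}^2+\|\bx^{k+1}\|_P^2,\\
\|\bx^{k+1}\|_P^2-2\theta\langle P\bx^k,\bx^{k+1}-\bx\rangle&=\tfrac12\|\bx^{k+1}-\bx\|_P^2-\tfrac12\|\bx^k-\bx\|_P^2\\
&\qquad+\tfrac{2\theta+1}4\|\bx^{k+1}-\bx^k\|_P^2-\tfrac{2\theta-1}4\|\bx^{k+1}+\bx^k\|_P^2.
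\end{align*}
Adding these three identities to the sum of \eqref{eq:agent} over the agents proves \eqref{eq:descent}. Telescoping, with $E_i^1(x)\leq M_i^0d_i(x)^2$, proves \eqref{eq:sum}. The last assertion is the monotonicity of $A+B$.
\end{proof}

The right-hand side of \eqref{eq:sum} grows at most linearly in the largest weight in the network. An agent whose weight is comparable to the largest one is therefore confined to a fixed ball, even if the other agents are not. This observation breaks the circularity described in Section~\ref{sec:intro}.

\begin{lemma}\label{lem:ls}
Suppose Assumption~\ref{ass:main} holds and every agent uses Algorithm~\ref{alg:ls}. Then every linesearch terminates and \eqref{eq:test} always holds. The points at which agent $i$ evaluates $B_i$ form a bounded set. If $L_i$ is a Lipschitz constant of $B_i$ on this set, then
\begin{equation}\label{eq:weightbound}
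m_i^k\leq\max\{m_i^0,4L_i/\sigma\}\qquad\forall k\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\bw^*=(\bx^*,\bu^*)\in S$ with $\bx^*=(x^*,\dots,x^*)$. Put
\[
\overline M_0=\max_im_i^0,\qquad c=\|\bw^1-\bw^*\|_\X^2/\overline M_0+\sum_id_i(x^*)^2.
\]
Suppose iterations $1,\dots,k-1$ have been completed, so that they satisfy \eqref{eq:test}. Let $\overline M=\max_iM_i^{k-1}\geq\overline M_0$. Lemma~\ref{lem:energy} gives $V^k(\bw^*)\leq c\overline M$, and then
\begin{equation}\label{eq:apriori}
\begin{gathered}
\|\bw^k-\bw^*\|_\X^2\leq c\overline M\leq c\overline M^2/\overline M_0,\qquad\|e_i^k\|^2\leq\tfrac32c\overline M^2,\\
m_i^{k-1}\|x_i^k-x^*\|^2+r_i^{k-1}\|q_i^{k-1}-x^*\|^2\leq6c\overline M.
\end{gathered}
\end{equation}
Consider a trial weight $m$ of agent $i$, with step size $\alpha$ and trial points $y$ and $x^+$. Since $x^*=J_{\alpha A_i}(x^*-\alpha B_i(x^*)-\alpha u_i^*)$, nonexpansiveness gives
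\begin{equation}\label{eq:trial}
\|x^+-x^*\|\leq\|y-x^*\|+\alpha\Big(\|B_i(y)-B_i(x^*)\|+\|e_i^k\|+\|(R-\theta P)(\bx^k-\bx^*)-(\bu^k-\bu^*)\|\Big).
\end{equation}

Assume that $m\geq\overline M/2$. The newly created weight is at most $m$, so \eqref{eq:exchange} and \eqref{eq:apriori} give
\[
m\|y-x^*\|^2\leq6c\overline M+m\,d_i(x^*)^2\leq13cm.
\]
Thus $y$ lies in a fixed ball, on which $B_i$ is bounded. By \eqref{eq:apriori} and $\overline M\geq\overline M_0$, the bracket in \eqref{eq:trial} is at most $c'\overline M$, where $c'$ is independent of $i$, $k$ and $m$. As $\alpha\leq2/\overline M$, both $y$ and $x^+$ lie in the ball of radius $\sqrt{13c}+2c'$ about $x^*$.

Let $L$ be a common Lipschitz constant of the operators $B_i$ on the intersections of this ball with $X_i$. Every trial with $m\geq\max\{\overline M/2,2L/\sigma\}$ is accepted, so the linesearch terminates. The accepted weight is either at most $m_i^{k-1}$ or twice a rejected weight. Hence it is at most $\max\{\overline M,4L/\sigma\}$. By induction, the algorithm is well defined and no weight exceeds $\max\{\overline M_0,4L/\sigma\}$.

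Now \eqref{eq:apriori} shows that $\{\bw^k\}$ and $\{e_i^k\}$ are bounded. All trial points $y$ of agent $i$ lie in the convex hull of $C_i\cup\{x_i^k:k\geq1\}$. All trial points $x^+$ are then bounded by \eqref{eq:trial}, because $\alpha\leq1/\rho_i$. Finally, agent $i$ accepts every trial with $m\geq2L_i/\sigma$, and \eqref{eq:weightbound} follows by induction.
\end{proof}

The weights need not converge, and the reserves need not approach the iterates, so Opial's lemma does not apply. We control instead the first moments
\[
s_i^k=m_i^kx_i^k+r_i^kq_i^k.
\]
The next lemma shows that, near a cluster point, $s_i^k$ can only move in directions in which the iterates have moved. It concerns one agent, whose index is omitted.

\begin{lemma}\label{lem:moment}
Suppose that $\{x^k\}$ is bounded, $M=\lim_kM^k<\infty$ and $\sum_k\delta^k\|x^k-q^k\|^2<\infty$. Let $k_n\to\infty$ be such that $x^{k_n}\wto\bar x$ and $r^{k_n}(q^{k_n}-\bar x)\wto\bar h$. Then $\bar x$ has a weak neighbourhood $U$ with the following property. If $l_n\geq k_n$ and $x^j\in U$ for all $j\in[k_n,l_n]$, then there are $\omega_{n,j}\geq0$ with $\sum_j\omega_{n,j}\leq M$ and
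\[
s^{l_n}-s^{k_n}-\sum_{j=k_n}^{l_n}\omega_{n,j}(x^j-\bar x)\wto0.
\]
\end{lemma}
\begin{proof}
The sequences $\{a^k\}$ and $\{q^k\}$ are bounded. Put $h^j=r^j(q^j-\bar x)$, so that $s^j=m^j(x^j-\bar x)+h^j+M^j\bar x$. We have $m^{k_n}(x^{k_n}-\bar x)\wto0$ and $\sum_{j>k_n}\kappa^j=M-M^{k_n}\to0$. It therefore suffices to find $\omega_{n,j}\geq0$ such that
\begin{equation}\label{eq:hgoal}
\sum_j\omega_{n,j}\leq r^{l_n},\qquad h^{l_n}-h^{k_n}-\sum_{j=k_n}^{l_n}\omega_{n,j}(x^j-\bar x)\wto0,
\end{equation}
and then to add $m^{l_n}$ to $\omega_{n,l_n}$. By \eqref{eq:reserve} and \eqref{eq:balance},
\begin{equation}\label{eq:hrec}
(r^j+\delta^j)(q^j-\bar x)=h^{j-1}+\nu^j(x^j-\bar x)+\kappa^j(a^j-\bar x).
\end{equation}

\emph{Case 1: $\bar h=0$.} Take $U=\Hi$, and choose $t_j\in[0,1]$ with $r^j=t_j(r^j+\delta^j)$. Then $h^j$ is $t_j$ times the right-hand side of \eqref{eq:hrec}, and $r^j=t_j(r^{j-1}+\nu^j+\kappa^j)$. Put $\omega_{n,k_n}=0$ and $\omega_{n,j}=\nu^jt_j\cdots t_{l_n}$ for $j>k_n$. Unrolling both recursions gives $\sum_j\omega_{n,j}\leq r^{l_n}$ and
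\[
h^{l_n}=t_{k_n+1}\cdots t_{l_n}h^{k_n}+\sum_j\omega_{n,j}(x^j-\bar x)+O(M-M^{k_n}).
\]
Since $h^{k_n}\wto0$, this proves \eqref{eq:hgoal}.

\emph{Case 2: $\bar h\neq0$.} We show that almost nothing is withdrawn from the reserve. Put
\[
\tau=\frac{\|\bar h\|^2}{4M},\qquad\psi(x)=\langle x-\bar x,\bar h\rangle+\tau,\qquad U=\{x:0<\psi(x)<2\tau\}.
\]
Let $c$ bound all $|\psi(q^j)|$ and $|\psi(a^j)|$, and define
\[
H^j=r^j\psi(q^j),\qquad\varepsilon_n=\frac{\|\bar h\|^2}{\tau^2}\sum_{j>k_n}\delta^j\|x^j-q^j\|^2.
\]
Then $\varepsilon_n\to0$ and $\liminf_nH^{k_n}\geq\|\bar h\|^2=4M\tau$. Take $n$ so large that $H^{k_n}-c(M-M^{k_n})-c\varepsilon_n\geq3M\tau$. For $j\in(k_n,l_n]$, the function $\psi$ is affine and $\psi(x^j)>0$, so $H^j+\delta^j\psi(q^j)\geq H^{j-1}-c\kappa^j$. Summing gives
\begin{equation}\label{eq:frozen}
(r^j+\delta^j)\psi(q^j)\geq H^{k_n}-c(M-M^{k_n})-c\sum_{k_n<p<j}\delta^p.
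\end{equation}
We claim that $\psi(q^j)\geq3\tau$ for all $j\in(k_n,l_n]$. Suppose this holds for every $p\in(k_n,j)$. Then $\|\bar h\|\|q^p-x^p\|\geq\tau$ for these $p$, so $\sum_{k_n<p<j}\delta^p\leq\varepsilon_n$. Now \eqref{eq:frozen} and $r^j+\delta^j\leq M$ give $\psi(q^j)\geq3\tau$, which proves the claim by induction.

It follows in the same way that $\sum_{k_n<j\leq l_n}\delta^j\leq\varepsilon_n$. Summing \eqref{eq:hrec} and the last identity in \eqref{eq:balance} over $(k_n,l_n]$, we obtain
\[
h^{l_n}-h^{k_n}=\sum_j\nu^j(x^j-\bar x)+O(\varepsilon_n+M-M^{k_n}),\qquad\sum_j\nu^j\leq r^{l_n}+\varepsilon_n.
\]
Reducing the numbers $\nu^j$ by a total of at most $\varepsilon_n$ gives weights which satisfy \eqref{eq:hgoal}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:main} holds, and run Algorithm~\ref{alg:main} in one of the following ways.
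\begin{enumerate}[(a)]
\item Every agent chooses its weights by Algorithm~\ref{alg:ls}.
\item Each $B_i$ is $L_i$-Lipschitz, and $\{\alpha_i^k\}_{k\geq1}$ is an arbitrary sequence in a compact subset of $\big(0,\frac1{2L_i+\rho_i}\big)$.
\end{enumerate}
Then $M_i=\sup_km_i^k$ is finite, with the bound \eqref{eq:weightbound} in case (a), and the following hold.
\begin{enumerate}[(i)]
\item $\bx^k\wto(x^*,\dots,x^*)$ and $\bu^k\wto\bu^*$, where $x^*$ solves \eqref{eq:problem} and $-u_i^*\in(A_i+B_i)(x^*)$ for all $i$.
\item With $g_i^k\in(A_i+B_i)(x_i^k)$ as in \eqref{eq:g}, the residual $\mathrm{res}_k=\|P\bx^k\|+\|\sum_ig_i^k\|$ tends to $0$. If $\theta>1/2$, then $\sum_k\mathrm{res}_k^2<\infty$, and so $\min_{2\leq j\leq k}\mathrm{res}_j=o(1/\sqrt k)$.
\item The averages $\hat\bx^k=\frac1k\sum_{j=1}^k\bx^{j+1}$ satisfy $\|P\hat\bx^k\|=O(1/k)$. For all $x\in\Hi$ and $v_i\in(A_i+B_i)(x)$,
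\[
\sum_{i=1}^N\langle v_i,\hat x_i^k-x\rangle\leq\frac1{2k}\sum_{i=1}^N(\rho_i+M_i)\,d_i(x)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), Lemma~\ref{lem:ls} shows that the weights are bounded and satisfy \eqref{eq:test}. In case (b), the weights $m_i^k=1/\alpha_i^k-\rho_i$ lie in a compact subset of $(2L_i,\infty)$, so the same is true for some $\sigma<1$. Only these two properties are used below.

We have $\sum_k\kappa_i^k<\infty$. By Lemma~\ref{lem:energy}, the sequence $\{\bw^k\}$ is bounded, $\sum_k\Delta^k<\infty$, and $V^k(\bw)$ converges for each $\bw\in S$. Using $Q\succ0$, \eqref{eq:yD}, \eqref{eq:lower} and the boundedness of the weights, we deduce that
\begin{equation}\label{eq:summable}
\sum_k\Big(\|x_i^{k+1}-x_i^k\|^2+\|e_i^k\|^2+\|m_i^k(y_i^k-x_i^{k+1})\|^2+\delta_i^k\|x_i^k-q_i^k\|^2\Big)<\infty.
\end{equation}
We prove (ii) and (iii) first.

(ii) For every fixed $n\geq1$,
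\[
nP\bx^k=\bu^{k+n}-\bu^k-\sum_{j=1}^nP(\bx^{k+j}-\bx^k).
\]
Thus $\limsup_k\|P\bx^k\|\leq\frac2n\sup_k\|\bu^k\|$, and so $P\bx^k\to0$. The last two terms of \eqref{eq:g} sum to zero over the agents, so $\|\sum_ig_i^k\|$ is square summable by \eqref{eq:summable}. If $\theta>1/2$, then $\sum_k\|\bx^{k+1}+\bx^k\|_P^2<\infty$. Together with \eqref{eq:summable}, this makes $\|P\bx^k\|$ square summable.

(iii) The first claim follows from $P\hat\bx^k=\bu^{k+1}/k$. For the second, apply \eqref{eq:sum} with $\bu=0$. Then use $V^{k+1}(\bw)\geq0$, the monotonicity of $A_i+B_i$, and $\|\bw^1-\bw\|_\X^2\leq\sum_i\rho_id_i(x)^2$.

(i) \emph{Step 1: cluster points are solutions.} By (ii), \eqref{eq:g} and \eqref{eq:summable}, we have $\bw^{k+1}-\bw^k\to0$ and $\bg^k+\bu^k\to0$. By Lemma~\ref{lem:maximal}, the operator
\[
T(\bx,\bu)=\big((A+B)(\bx)+\bu,\,-P^\dagger P\bx\big)
\]
is maximally monotone on $\Hi^N\times\U$ with the usual inner product. Its set of zeros is $S$. The elements $(\bg^k+\bu^k,-P^\dagger P\bx^k)\in T(\bw^k)$ tend strongly to $0$. Hence the set $\Omega$ of weak sequential cluster points of $\{\bw^k\}$ is contained in $S$.

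\emph{Step 2: a conservation law.} Write $\pi(\bx,\bu)=x_1$. For $\bw,\bw'\in S$, the difference $V^{k+1}(\bw)-V^{k+1}(\bw')$ converges. Expand it, and use $m_i^k+r_i^k\to M_i$, $e_i^k\to0$ and $\bw^{k+1}-\bw^k\to0$. This shows that
\begin{equation}\label{eq:conserved}
\langle\bw^k,\mathbf d\rangle_\X+\sum_i\langle s_i^k,\pi\mathbf d\rangle\quad\text{converges for every }\mathbf d\in S-S.
\end{equation}

\emph{Step 3: excursions from an exposed cluster point.} Apply Lemma~\ref{lem:exposed} in $\X$ to obtain $|\cdot|$, $\bar\bw\in\Omega$ and $\phi$, and put $\bar x=\pi\bar\bw$. The closed convex hull $Z$ of $\{\bw^k\}$ is $|\cdot|$-compact. Choose $k_n\to\infty$ such that $\bw^{k_n}\wto\bar\bw$ and every $r_i^{k_n}(q_i^{k_n}-\bar x)$ converges weakly. Let $U_1,\dots,U_N$ be the neighbourhoods given by Lemma~\ref{lem:moment}.

Suppose, for a contradiction, that $\{\bw^k\}$ does not converge weakly to $\bar\bw$. Choose $\varepsilon>0$ so small that $|\bw^k-\bar\bw|>\varepsilon$ infinitely often, and that every $(\bx,\bu)\in Z$ within $|\cdot|$-distance $\varepsilon$ of $\bar\bw$ has $x_i\in U_i$ for all $i$. After discarding finitely many $n$, there is a largest $l_n\geq k_n$ such that $|\bw^j-\bar\bw|\leq\varepsilon$ for all $j\in[k_n,l_n]$. Since $\bw^{k+1}-\bw^k\to0$, we have $|\bw^{l_n}-\bar\bw|\to\varepsilon$.

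Let $\Omega'\subseteq\Omega$ consist of the weak cluster points of all sequences $\{\bw^{j_n}\}$ with $j_n\in[k_n,l_n]$. It contains $\bar\bw$ and a point at $|\cdot|$-distance $\varepsilon$ from $\bar\bw$. Compactness of $Z$ gives
\begin{equation}\label{eq:uniform}
\max_{j\in[k_n,l_n]}\operatorname{dist}_{|\cdot|}(\bw^j,\Omega')\to0.
\end{equation}
Let $G$ be the closed convex hull of $\Omega'-\bar\bw$, and let $\mathcal D$ be its closed linear span. Then $0\in G$, the set $G$ is weakly compact, and all elements of $\mathcal D$ have consensual first component. Define a bounded self-adjoint operator $K\succeq0$ on $\mathcal D$ by
\[
\langle K\mathbf c,\mathbf d\rangle_\X=\Big(\sum_iM_i\Big)\langle\pi\mathbf c,\pi\mathbf d\rangle\qquad\forall\,\mathbf c,\mathbf d\in\mathcal D.
\]

\emph{Step 4: $G\subseteq-K(G)$.} Let $\bw\in\Omega'$ be a cluster point of $\{\bw^{j_n}\}$, where $j_n\in[k_n,l_n]$. Apply Lemma~\ref{lem:moment} to agent $i$ on the intervals $[k_n,j_n]$. With the resulting weights $\omega^i_{n,j}$, put
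\[
\mathbf c_{i,n}=\frac1{M_i}\sum_{j=k_n}^{j_n}\omega^i_{n,j}(\bw^j-\bar\bw)\in Z-\bar\bw.
\]
The set $G$ is convex and contains $0$, so \eqref{eq:uniform} gives $\operatorname{dist}_{|\cdot|}(\mathbf c_{i,n},G)\to0$. Along a subsequence we therefore have $\bw^{j_n}\wto\bw$ and $\mathbf c_{i,n}\wto\mathbf c_i\in G$ for all $i$. Lemma~\ref{lem:moment} then gives $s_i^{j_n}-s_i^{k_n}\wto M_i\pi\mathbf c_i$. Comparing \eqref{eq:conserved} at the indices $j_n$ and $k_n$, we find
\[
\langle\bw-\bar\bw,\mathbf d\rangle_\X+\sum_iM_i\langle\pi\mathbf c_i,\pi\mathbf d\rangle=0
\]
for all $\mathbf d\in\Omega'-\bar\bw$, and hence for all $\mathbf d\in\mathcal D$. In other words, $\bw-\bar\bw=-K\mathbf c$ with $\mathbf c=\sum_iM_i\mathbf c_i/\sum_iM_i\in G$. Thus $\Omega'-\bar\bw\subseteq-K(G)$. The latter set is convex and weakly compact, so it contains $G$.

By Lemma~\ref{lem:exposed}, the functional $\langle\phi,\cdot\rangle_\X$ is nonnegative on $G$ and is at least $\varepsilon^2$ at some point of $G$. This contradicts Lemma~\ref{lem:pringsheim}. Hence $\bw^k\wto\bar\bw\in S$, which proves (i).
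\end{proof}

\begin{remark}[Fixed step sizes]\label{rem:fixed}
If $m_i^k=m_i^0$ for all $k$, then $\by^k=\bx^k$. With $\bx^0=\bx^1$, Algorithm~\ref{alg:main} becomes
\begin{equation}\label{eq:fixed}
\bx^{k+1}=J_{\Lambda A}\Big(\bx^k-\Lambda\big(2B(\bx^k)-B(\bx^{k-1})+\bu^k+\theta P\bx^k\big)\Big),\qquad\bu^{k+1}=\bu^k+P\bx^{k+1}.
\end{equation}
Like \eqref{eq:TTZ}, this uses one resolvent, one forward evaluation and one exchange per iteration. For $\theta=1$, $\Lambda=\alpha I$ and $P=(I-W)/(2\alpha)$, eliminating $\bu^k$ gives the recursion of \cite{MTminmax}.

To compare with \eqref{eq:TTZcond}, take $\theta=1/2$ and $P=(\beta/2)(I-W)$, so that $P\preceq\gamma\Lambda^{-1}$. Then $R=(\gamma'/2)\Lambda^{-1}$ is admissible for every $\gamma'>\gamma$, and case (b) of the theorem requires $2\alpha_iL_i+\gamma'/2<1$. Thus \eqref{eq:fixed} converges under \eqref{eq:newcond}. For every $\gamma<1$, this allows all $\alpha_i\leq1/(4L_i)$, and the bound tends to $1/(2L_i)$ as $\gamma\to0$. Step sizes close to that limit require a weak coupling, so they need not be the fastest choice.
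\end{remark}

\begin{remark}[Heterogeneity]
If the $B_i$ are globally Lipschitz with unknown constants, then \eqref{eq:weightbound} bounds the step sizes of agent $i$ from below using that agent's data alone. Accordingly, the gap bound in Theorem~\ref{thm:main}(iii) involves each $L_i$ separately, rather than $\max_iL_i$ for every agent.
\end{remark}

\section{Limits on the step sizes}\label{sec:examples}
We first show that no analysis of \eqref{eq:TTZ} can reach the step sizes in \eqref{eq:newcond}, so the iteration had to be changed. We use the initialisation of \cite[Alg.~1]{TTZ}, which can be written as
\[
\bv^0=B(\by^0),\quad\bx^0=J_{\Lambda A}(\bz^0),\quad\bz^1=\bx^0-\Lambda\bv^0,\quad\bx^1=J_{\Lambda A}(\bz^1),\quad\by^1=\bx^0+\bz^1-\bz^0.
\]

\begin{prop}
Let $\alpha L>1/6$. For every mixing matrix and every $\beta>0$, there is an instance of \eqref{eq:problem} with $L$-Lipschitz $B_i$ and a unique solution for which \eqref{eq:TTZ} with $\Lambda=\alpha I$ generates an unbounded sequence $\{\bx^k\}$.
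\end{prop}
\begin{proof}
Put $b=\alpha L$ and choose $\lambda\in(0,1/2)$ with $1+\lambda<3b(2-\lambda)$. On $\Hi=\mathbb R$, let $B_i(x)=Lx$ and $A_i(x)=(1/\lambda-1)x/\alpha$, so that $J_{\alpha A_i}(z)=\lambda z$. Start every agent at $y^0=0$ and $z^0=1$. All vectors remain consensual, and $\widetilde W$ fixes such vectors. With $y^{-1}=0$, the iteration reduces to
\[
z^{k+1}=\lambda z^k-b(2y^k-y^{k-1}),\qquad y^{k+1}=z^{k+1}-(1-\lambda)z^k\qquad\forall k\geq0.
\]
The generating function of the sequence $\{z^k\}$ is therefore
\[
\frac{1+bt(2-t)}{1-\lambda t+bt(2-t)\big(1-(1-\lambda)t\big)}.
\]
The denominator equals $1$ at $t=0$ and $1+\lambda-3b(2-\lambda)<0$ at $t=-1$. At a zero $t$ of the numerator, it equals $(1-2\lambda)t\neq0$. The function thus has a pole in $(-1,0)$, and $x^k=\lambda z^k$ is unbounded.
\end{proof}

Next, the limit $1/(2L_i)$ cannot be raised for our iteration. This is inherited from the forward-reflected-backward method, for which sharpness is due to Shehu \cite{Shehu}. We include the short calculation.

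\begin{prop}
Let $\alpha L\geq1/2$. For every $P$ and $\theta$, there is an instance of \eqref{eq:problem} with $L$-Lipschitz $B_i$ and a unique solution for which \eqref{eq:fixed} with $\Lambda=\alpha I$ does not converge.
\end{prop}
\begin{proof}
Identify $\Hi=\mathbb R^2$ with $\mathbb C$, and let every $A_i$ and $B_i$ be multiplication by $\mathrm i/(2\alpha)$. Start every agent at $x^0=x^1=1$. Then $\bu^k=0$ and $(2+\mathrm i)x^{k+1}=(2-2\mathrm i)x^k+\mathrm ix^{k-1}$. The characteristic roots are $-\mathrm i$ and $1/(2+\mathrm i)$. Since $x^0=x^1\neq0$, the coefficient of $(-\mathrm i)^k$ in $x^k$ is nonzero.
\end{proof}

Finally, the correction \eqref{eq:reserve} cannot be dropped.

\begin{prop}\label{prop:nocorrection}
If \eqref{eq:reserve} is replaced by $y_i^k=x_i^k$, then Theorem~\ref{thm:main} fails in case (b), even for $A_i=B_i=0$.
\end{prop}
\begin{proof}
Take $N=2$, $\Hi=\mathbb R$, $\theta=1$, $\rho_i=4/5$ and $P=\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $Q\succ0$ and the admissible interval is $(0,5/4)$. Let both agents repeat the step sizes $1/4,1/4,1$, starting from $\bx^1=(1,-1)$. The iterates have the form $\bx=(\xi,-\xi)$ and $\bu=(\eta,-\eta)$, with updates $\xi^+=\xi-\alpha(\xi+\eta)$ and $\eta^+=\eta+\xi^+$. One period maps
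\[
(1,0)\mapsto(\tfrac34,\tfrac34)\mapsto(\tfrac38,\tfrac98)\mapsto(-\tfrac98,0),
\]
so the iterates are unbounded by linearity.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Problem \eqref{eq:problem} can be solved with one neighbour exchange per iteration by agents who never coordinate their step sizes and whose forward operators are only Lipschitz on bounded sets. Under the assumptions of \cite{TTZ}, the same algorithm enlarges the step size bound by a factor between two and four at the same cost per iteration. Our rates concern averages and best iterates. They do not match the accelerated rates obtained in \cite{NNT} under global Lipschitz continuity, and we have not tested the method numerically. It remains open whether private linesearches are compatible with acceleration, and whether the constants $\rho_i$ and the coupling matrix can be adapted in a similar way.

\end{document}
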